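\documentclass[aps,prl,amsmath,amssymb,twocolumn]{revtex4-1}
\usepackage[mathscr]{eucal}

\newcommand{\tr}{\mathrm{tr}}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Discrimination power of a quantum detector from power means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hirche, Hayashi, Bagan and Calsamiglia found that neither entangled inputs nor feedback improve the Chernoff, Stein and Hoeffding error rates of a fixed quantum detector. Their derivation rests on a theorem about adaptive discrimination of classical channels. We give a short, self-contained proof of the three rate formulas for every detector with finitely many outcomes on a finite-dimensional system. All three converses come from one inequality, obtained by iterating an identity for power means. No change of measure or law of large numbers is needed, and the classical i.i.d.\ theorems are not assumed. The proofs of the Chernoff and Hoeffding formulas also cover arbitrary outcome sets. For such sets the Stein formula holds under a moment condition, or as the allowed type-I error tends to zero, and a qubit example shows that it can fail otherwise.
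\end{abstract}

\maketitle

In many experiments the detector is fixed, while the states sent into it can be varied at will. One then wants to know how reliably that detector can tell two preparations apart~\cite{OCMB11}. The question reverses the usual setting of quantum hypothesis testing, in which the states are given and one looks for the best measurement~\cite{ACMBMAV07,NS09}.

For a detector used many times, the answer was given by Hirche, Hayashi, Bagan and Calsamiglia~\cite{HHBC17}: independent and identically distributed (i.i.d.) inputs attain the best error rates. They simulate entangled inputs with feedback, regard the resulting protocol as a test between two classical channels, and apply a theorem of Hayashi~\cite{H09}. Most of the work lies in that theorem. Its proof establishes a weak and a strong Stein converse, builds an exponentially tilted channel input by input, and applies both converses to it. A variational formula and a uniform continuity estimate then give the Hoeffding rate, from which the Chernoff rate is deduced. As stated there, these last two results assume a uniform bound on the relative entropy, which fails whenever a nonzero element of the measurement has a kernel. Closely related results concern feedback codes with two messages~\cite{B64,NZ12}, controlled sensing with finitely many controls~\cite{NAV13}, and classical-quantum channels~\cite{WBHK20,SHW22}.

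In this letter we prove the result of Ref.~\cite{HHBC17} directly. The least possible error is a sum of minima of two likelihoods. We replace the minimum by a smooth lower bound, which each use of the detector multiplies by a weighted power mean. The entire past of the protocol enters this mean only through the current input states and the weight. As the order of the mean tends to zero, the weight becomes the parameter $s$ of the Chernoff bound.

Power means of negative order are known to bound the single-shot Bayes error~\cite{SV06,RT10}, and weighted means have been used to generalize Chernoff's upper bound~\cite{N14}. Induction over the uses of a channel appears, for geometric means, in the strong converse of Ref.~\cite{H09}. For i.i.d.\ sums, a different proof of the large deviation lower bound without tilting is given in Ref.~\cite{CP11}. What we have not found in earlier work is the iteration of the power mean with a moving weight, followed by the limit of order zero.

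Let us first fix the setting. The detector is a positive operator valued measure (POVM) ${\mathscr E}=\{E_1,\dots,E_m\}$, with all $E_k\neq0$, on a finite-dimensional Hilbert space. Infinite outcome sets are treated in the Appendix. Alice prepares the inputs and Bob measures $n$ times, reporting each outcome back to her. After a string of outcomes $h$, of length $|h|<n$, she sends a state $\rho_h$ under hypothesis $H_0$ and a state $\sigma_h$ under $H_1$. The probabilities of the strings obey $P(\emptyset)=Q(\emptyset)=1$ and
\begin{equation}
\begin{aligned}
P(hk)&=P(h)\,\tr(E_k\rho_h),\\
Q(hk)&=Q(h)\,\tr(E_k\sigma_h).
\end{aligned}
\label{tree}
\end{equation}
At the end Bob accepts $H_0$ with some probability $T(h)$. The type-I and type-II errors are
\begin{equation*}
\alpha_n=\!\sum_{|h|=n}\![1-T(h)]P(h),\quad
\beta_n=\!\sum_{|h|=n}\!T(h)Q(h).
\end{equation*}

As observed in Ref.~\cite{HHBC17}, these protocols include those with entangled inputs. To see this, take an $n$-partite state $\rho^n$ and a string $h=k_1\cdots k_j$, and trace out all systems but the $(j+1)$th from $(E_{k_1}\otimes\dots\otimes E_{k_j}\otimes\openone)\rho^n$. The result $\omega_h$ is a positive operator with $\tr\,\omega_h=P(h)$ and $\tr(E_k\omega_h)=P(hk)$. So Eq.~(\ref{tree}) holds with $\rho_h=\omega_h/P(h)$, or with any $\rho_h$ if $P(h)=0$, and likewise under $H_1$. If quantum operations are applied before or between the measurements, we take $\omega_h$ to be the unnormalized conditional state that enters the detector next. Shared randomness merely averages $(\alpha_n,\beta_n)$ over protocols. It is covered too, because our lower bound, Eq.~(\ref{lower}) below, is linear in the errors.

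The rates of interest are
\begin{align*}
\zeta_{\rm CB}&=-\lim_{n\to\infty}\frac1n\log\inf p_{\rm err},\quad
p_{\rm err}=\frac{\alpha_n+\beta_n}{2},\\
\zeta_{\rm SL/HB}&=-\lim_{n\to\infty}\frac1n\log\inf\beta_n .
\end{align*}
The infima run over all protocols, subject to $\alpha_n\le\epsilon$ for Stein's lemma (SL) and to $\alpha_n\le e^{-nr}$ for Hoeffding's bound (HB), where $0<\epsilon<1$ and $r>0$. For a single pair of states $(\rho,\sigma)$, write $P_k=\tr(E_k\rho)$, $Q_k=\tr(E_k\sigma)$, $D(P\|Q)=\sum_kP_k\log(P_k/Q_k)$ and
\begin{equation*}
\phi(s)=\log\sum_{k:\,P_kQ_k>0}P_k^sQ_k^{1-s}.
\end{equation*}
We will prove the main result of Ref.~\cite{HHBC17}: \emph{the three limits exist in $[0,\infty]$, are attained by i.i.d.\ pairs $(\rho^{\otimes n},\sigma^{\otimes n})$, and equal}
\begin{align}
\zeta_{\rm CB}&=-\min_{(\rho,\sigma)}\,\min_{0\le s\le1}\phi(s),\label{CB}\\
\zeta_{\rm HB}&=\max_{(\rho,\sigma)}\,\sup_{0\le s\le1}\frac{-sr-\phi(s)}{1-s},\label{HB}\\
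\zeta_{\rm SL}&=\max_{(\rho,\sigma)}D(P\|Q).\label{SL}
\end{align}
At $s=1$ the quotient in Eq.~(\ref{HB}) is read as $+\infty$ if its numerator is nonnegative, and as $-\infty$ otherwise. In the first case Bob can meet the constraint with $\beta_n=0$, by accepting $H_0$ exactly when he sees an outcome that $H_1$ forbids.

Our tools are a smoothed minimum and the weighted power means. For $t>0$ and $0\le s\le1$, let
\begin{align*}
N_t(u,v)&=\big(u^{-t}+v^{-t}\big)^{-1/t},\\
M_{t,s}(u,v)&=\big(s\,u^{-t}+(1-s)\,v^{-t}\big)^{-1/t},\\
M_{0,s}(u,v)&=u^sv^{1-s},
\end{align*}
if $u,v>0$, and set all three to zero if $uv=0$. Clearly $N_t(u,v)\le\min\{u,v\}\le M_{0,s}(u,v)$. By the power mean inequality, $M_{t,s}$ increases to $M_{0,s}$ as $t\downarrow0$~\cite{HLP52}. For $a,b>0$, factoring out $a^{-t}+b^{-t}$ gives the identity
\begin{equation}
N_t(au,bv)=N_t(a,b)\,M_{t,s}(u,v),
\label{identity}
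\end{equation}
where $s=a^{-t}/(a^{-t}+b^{-t})$. Finally, fix two real numbers $x,y$, the target rates for $\alpha_n$ and $\beta_n$, and define for $t\ge0$
\begin{equation*}
G_t(\rho,\sigma,s)=\sum_kM_{t,s}(e^xP_k,e^yQ_k),\quad c_t=\inf G_t .
\end{equation*}
The infimum is over the compact set of all triples $(\rho,\sigma,s)$. Note that $G_0=e^{sx+(1-s)y+\phi(s)}$.

We will bound a weighted sum of the two errors, a quantity also used in Ref.~\cite{SHW22}. The upper bound is Chernoff's~\cite{C52}. Alice sends $\rho^{\otimes n}$ or $\sigma^{\otimes n}$, and Bob accepts $H_0$ iff $e^{nx}P(h)>e^{ny}Q(h)$. Since the minimum is at most $M_{0,s}$, which factorizes over the $n$ outcomes,
\begin{align}
e^{nx}\alpha_n+e^{ny}\beta_n&=\sum_{|h|=n}\min\{e^{nx}P(h),e^{ny}Q(h)\}\nonumber\\
&\le G_0(\rho,\sigma,s)^n .
\label{upper}
\end{align}

In the other direction, we claim that \emph{every} protocol satisfies, for all $t>0$ and $b>0$,
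\begin{equation}
e^{nx}\alpha_n+b\,e^{ny}\beta_n\ge N_t(1,b)\,c_t^{\,n}.
\label{lower}
\end{equation}
To prove this, attach to each string the number
\begin{equation*}
w(h)=N_t\big(e^{|h|x}P(h),\,b\,e^{|h|y}Q(h)\big).
\end{equation*}
If $|h|<n$ and $w(h)>0$, Eqs.~(\ref{tree}) and~(\ref{identity}) give a weight $s_h$, the same for all $k$, such that
\begin{equation*}
\sum_kw(hk)=w(h)\,G_t(\rho_h,\sigma_h,s_h)\ge c_t\,w(h).
\end{equation*}
If $w(h)=0$, the inequality is trivial. By induction, $\sum_{|h|=n}w(h)\ge N_t(1,b)\,c_t^{\,n}$. On the other hand, $N_t$ is at most any convex combination of its arguments, so for $|h|=n$,
\begin{equation*}
w(h)\le[1-T(h)]\,e^{nx}P(h)+T(h)\,b\,e^{ny}Q(h).
\end{equation*}
Summing over $h$ proves Eq.~(\ref{lower}).

We next show that the two bounds meet:
\begin{equation}
c_t\uparrow c_0\quad\text{as }t\downarrow0 .
\label{limit}
\end{equation}
This is Dini's argument. For each $t\ge0$, the function $(s,u,v)\mapsto M_{t,s}(u,v)$ is continuous and positive on the open set $uv>0$ and vanishes elsewhere. Hence it is lower semicontinuous, and so is $G_t$. In particular, the infimum $c_0$ is attained. Let $c<c_0$. Since $G_t\uparrow G_0$, the open sets $\{G_t>c\}$ grow as $t\downarrow0$ and cover the compact set of triples. One of them is therefore the whole set, and for this $t$ we have $c\le c_t\le c_0$. This proves Eq.~(\ref{limit}).

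The Chernoff formula follows at once. Take $x=y=0$ and $b=1$, and use a minimizing triple in Eq.~(\ref{upper}). Then
\begin{equation}
2^{-1/t}\,c_t^{\,n}\le2\inf p_{\rm err}\le c_0^{\,n},
\label{sandwich}
\end{equation}
and an i.i.d.\ pair meets the upper bound. Take $n$th roots, let $n\to\infty$, and then let $t\downarrow0$. We obtain $\zeta_{\rm CB}=-\log c_0$, which is Eq.~(\ref{CB}).

For Hoeffding's bound, take $x=r$ and $b=1$, and let $y$ vary. If $c_0\le1$, Eq.~(\ref{upper}) provides an i.i.d.\ pair with $\alpha_n\le e^{-nr}$ and $\beta_n\le e^{-ny}$ for all $n$. If $c_0>1$, choose $t>0$ with $c_t>1$. By Eq.~(\ref{lower}), every protocol with $\alpha_n\le e^{-nr}$ has
\begin{equation*}
e^{ny}\beta_n\ge2^{-1/t}c_t^{\,n}-1,
\end{equation*}
which exceeds $1$ for large $n$. Thus $\zeta_{\rm HB}=\sup\{y:c_0\le1\}$. This is Eq.~(\ref{HB}), because $G_0\le1$ says exactly that the quotient there is at least $y$. The maximum is attained: the compact sets $\{G_0\le1\}$ shrink as $y$ grows, so the nonempty ones share a triple.

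For Stein's lemma, first take any pair $(\rho,\sigma)$ and any $y<D(P\|Q)$. Either $\phi(1)<0$, or else $\phi(1)=0$ and $\phi'(1)=D(P\|Q)$. In both cases $(1-s)y+\phi(s)<0$ for some $s$ close to $1$, so $G_0(\rho,\sigma,s)\le1$ for some $x>0$. Equation~(\ref{upper}) then gives $\alpha_n\to0$ and $\beta_n\le e^{-ny}$, so the rate $D(P\|Q)$ is achievable. If some $E_k$ has a kernel we are done, since a state $\sigma$ supported on it and a full-rank $\rho$ give $D(P\|Q)=\infty$.

Otherwise there is a constant $L$ with $|\log(P_k/Q_k)|\le L$ for all $k,\rho,\sigma$, and $D(P\|Q)$ is continuous in the states. Take $x=0$ and $y>\max D(P\|Q)$, and put $z_k=e^{-y}P_k/Q_k$. Uniformly in $(\rho,\sigma)$,
\begin{equation}
\sum_kP_kz_k^t=1+t\,[D(P\|Q)-y]+O(t^2).
\label{taylor}
\end{equation}
Fix $t>0$ so small that this is at most $1$ for all pairs. The function $z\mapsto z^{-1/t}$ is convex and decreasing, so Jensen's inequality gives
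\begin{equation}
G_t=\sum_kP_k\big[s+(1-s)z_k^t\big]^{-1/t}\ge1 .
\label{jensen}
\end{equation}
Hence $c_t\ge1$, and Eq.~(\ref{lower}) yields $b\,e^{ny}\beta_n\ge N_t(1,b)-\epsilon$ whenever $\alpha_n\le\epsilon$. Since $N_t(1,b)\to1$ as $b\to\infty$, we can fix $b$ so that the right-hand side is a positive constant. The rate is therefore at most $y$. This completes the proof of Eqs.~(\ref{CB})--(\ref{SL}).

For finite $n$, feedback can lower the error~\cite{HHBC17}. Equation~(\ref{sandwich}) limits the gain explicitly when all $E_k$ are invertible. Hoeffding's lemma~\cite{H63} states that $\log{\mathbb E}\,e^{-tZ}\le-t\,{\mathbb E}Z+t^2L^2/8$ for a random variable $Z$ confined to an interval of length $L$. Let $Z$ equal $\log P_k$ with probability $s$ and $\log Q_k$ otherwise. Then the lemma gives $c_t\ge e^{-tL^2/8}c_0$ at $x=y=0$, and optimizing over $t$ we find
\begin{equation*}
e^{-L\sqrt{(n\log2)/2}}\le2\,e^{n\zeta_{\rm CB}}\inf p_{\rm err}\le1 .
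\end{equation*}

To summarize, the three error rates of a detector with finitely many outcomes follow from the identity in Eq.~(\ref{identity}), applied once per measurement, and from elementary limits. Smoothing the minimum costs a factor independent of $n$, and the remaining loss per measurement vanishes as $t\downarrow0$. The inequality in Eq.~(\ref{lower}) does not depend on the dimension, but the limit in Eq.~(\ref{limit}) uses compactness of the state space. Infinite-dimensional detectors with energy constraints, raised as an open problem in Ref.~\cite{HHBC17}, would need a further argument.

\begin{thebibliography}{99}

\bibitem{OCMB11} O. Oreshkov, J. Calsamiglia, R. Mu\~noz-Tapia, and E. Bagan, New J. Phys. \textbf{13}, 073032 (2011).

\bibitem{ACMBMAV07} K. M. R. Audenaert, J. Calsamiglia, R. Mu\~noz-Tapia, E. Bagan, Ll. Masanes, A. Ac\'{\i}n, and F. Verstraete, Phys. Rev. Lett. \textbf{98}, 160501 (2007).

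\bibitem{NS09} M. Nussbaum and A. Szko{\l}a, Ann. Statist. \textbf{37}, 1040 (2009).

\bibitem{HHBC17} C. Hirche, M. Hayashi, E. Bagan, and J. Calsamiglia, \emph{Discrimination power of a quantum detector}, Phys. Rev. Lett. \textbf{118}, 160502 (2017), arXiv:1610.07644.

\bibitem{H09} M. Hayashi, IEEE Trans. Inf. Theory \textbf{55}, 3807 (2009), arXiv:0804.0686. See Theorems 1 and 2, Corollary 2, and Secs.~VI and VII of the arXiv version.

\bibitem{B64} E. R. Berlekamp, \emph{Block coding with noiseless feedback}, Ph.D. thesis, MIT (1964).

\bibitem{NZ12} B. Nakibo\u{g}lu and L. Zheng, IEEE Trans. Inf. Theory \textbf{58}, 24 (2012), arXiv:0903.4386.

\bibitem{NAV13} S. Nitinawarat, G. Atia, and V. V. Veeravalli, IEEE Trans. Autom. Control \textbf{58}, 2451 (2013), arXiv:1205.0858.

\bibitem{WBHK20} M. M. Wilde, M. Berta, C. Hirche, and E. Kaur, Lett. Math. Phys. \textbf{110}, 2277 (2020), arXiv:1808.01498.

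\bibitem{SHW22} F. Salek, M. Hayashi, and A. Winter, Phys. Rev. A \textbf{105}, 022419 (2022), arXiv:2011.06569.

\bibitem{SV06} N. Santhi and A. Vardy, arXiv:cs/0608087 (2006).

\bibitem{RT10} T. Routtenberg and J. Tabrikian, arXiv:1005.2880 (2010).

\bibitem{N14} F. Nielsen, arXiv:1401.4788 (2014).

\bibitem{CP11} R. Cerf and P. Petit, Amer. Math. Monthly \textbf{118}, 925 (2011).

\bibitem{HLP52} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. (Cambridge University Press, 1952), Chap.~II.

\bibitem{C52} H. Chernoff, Ann. Math. Statist. \textbf{23}, 493 (1952).

\bibitem{H63} W. Hoeffding, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).

\end{thebibliography}

\clearpage
\onecolumngrid
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Appendix: Further Remarks}

Reference~\cite{HHBC17} works with finitely many outcomes and states in a footnote that its results extend to all POVMs. We prove this for the Chernoff and Hoeffding formulas. For the Stein formula at fixed $\epsilon$ the unrestricted statement is false, so we give a sufficient condition and a counterexample. The Hilbert space is finite-dimensional throughout. Nothing here is needed for the main text.

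\section{Measurements with arbitrary outcome sets}

Let $E$ be a POVM on any measurable space, and let $\mu=\tr\,E$, a finite measure. The Radon--Nikodym theorem, applied to the matrix entries, gives $E(dk)=E_k\,\mu(dk)$ with $E_k\ge0$ and $\tr\,E_k=1$. Thus $P_k=\tr(E_k\rho)$ and $Q_k=\tr(E_k\sigma)$ are probability densities, continuous in the states for each $k$. In a protocol, $\rho_h$, $\sigma_h$ and $T(h)$ are now measurable functions of $h$. We replace sums over outcomes by integrals against $\mu$, and put $D^*=\sup_{(\rho,\sigma)}D(P\|Q)$.

\begin{lemma}
For every such POVM, Eqs.~(\ref{CB}) and~(\ref{HB}) hold, and the rates are attained by i.i.d.\ pairs. If $\beta_n^*$ is the infimum of $\beta_n$ subject to $\alpha_n\le\epsilon$, then
\begin{equation}
D^*\le\liminf_{n\to\infty}\frac{-\log\beta_n^*}{n}
\le\limsup_{n\to\infty}\frac{-\log\beta_n^*}{n}\le\frac{D^*}{1-\epsilon},
\label{weak}
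\end{equation}
and i.i.d.\ pairs suffice for the first inequality. Moreover, $\zeta_{\rm SL}=D^*$ for every $0<\epsilon<1$ if $D^*=\infty$, or if for some $0<\tau\le1$
\begin{equation}
\sup_{(\rho,\sigma)}\int_{P_k>0}P_k\,(P_k/Q_k)^\tau\,\mu(dk)<\infty .
\label{moment}
\end{equation}
\end{lemma}

\begin{proof}
The derivations of Eqs.~(\ref{tree}), (\ref{upper}) and~(\ref{lower}) are unchanged, by Tonelli's theorem. The functions $G_t$ are lower semicontinuous by Fatou's lemma, and $G_t\uparrow G_0$ by monotone convergence. So Eq.~(\ref{limit}) holds, and Eqs.~(\ref{CB}) and~(\ref{HB}) follow as before.

For the first inequality in Eq.~(\ref{weak}), use $-\phi\ge1-e^{\phi}$ to write, for $0<s<1$,
\begin{equation*}
\frac{-\phi(s)}{1-s}\ge\int_{P_k>0}P_k\,\frac{1-(Q_k/P_k)^{1-s}}{1-s}\,\mu(dk).
\end{equation*}
The integrand is at least $P_k-Q_k$ and increases to $P_k\log(P_k/Q_k)$ as $s\uparrow1$. Hence for each $y<D(P\|Q)$ there is an $s$ with $(1-s)y+\phi(s)<0$, and Eq.~(\ref{upper}) applies as in the main text. The last inequality is the usual weak converse~\cite{H09}. By the chain rule, the relative entropy between the two distributions of the full string is at most $nD^*$. By data processing it is at least $(1-\alpha_n)\log(1/\beta_n)-\log2$.

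Finally, assume Eq.~(\ref{moment}), and let $Z=\log(P_k/Q_k)$ with $k$ drawn from $P$. Since ${\mathbb E}\,e^{-Z}\le1$, the moment ${\mathbb E}\,e^{\tau|Z|}$ is bounded uniformly in the states. The remainder in Eq.~(\ref{taylor}) is at most $(t^2/2)\,{\mathbb E}[(Z-y)^2e^{t|Z-y|}]$, so it is still uniformly $O(t^2)$ for $t\le\tau/2$. For any $y>D^*$, Eq.~(\ref{jensen}) and the argument after it then bound the rate by $y$.
\end{proof}

\medskip
When $D^*<\infty$, the hypothesis of the Stein theorem in Ref.~\cite{H09} implies Eq.~(\ref{moment}), so the lemma covers every detector to which that theorem applies. It also covers the covariant qubit POVM studied in Ref.~\cite{HHBC17}. There the density of a state with Bloch vector $\vec m$, relative to the uniform distribution $dn$ on the sphere, is $1+\vec n\cdot\vec m\le2$. By convexity, $\int dn\,(1+\vec n\cdot\vec m)^{-1/2}$ is largest at $|\vec m|=1$, where it equals $\sqrt2$. So Eq.~(\ref{moment}) holds with $\tau=1/2$.

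\section{Example where the Stein formula fails}

We construct a qubit POVM with countably many outcomes for which $D^*<11$, although the rate $11$ is achievable at $\epsilon=e^{-1/44}$. For $j\ge1$, let $\Pi_j$ project onto $\cos(2^{-j})|0\rangle+\sin(2^{-j})|1\rangle$, and set
\begin{equation*}
E_j=2^{-j-1}\big(\Pi_j+e^{-2^j}\openone\big),\qquad
E_0=\openone-\sum_{j\ge1}E_j\ge\frac14\openone .
\end{equation*}
Here $P_j$ and $Q_j$ again denote probabilities.

To bound $D^*$, fix $(\rho,\sigma)$ and let $q_j=\tr(\Pi_j\sigma)$. For $i<j$, the sum $q_i+q_j$ is at least the smallest eigenvalue of $\Pi_i+\Pi_j$, so
\begin{equation*}
q_i+q_j\ge1-\cos(2^{-i}-2^{-j})\ge\frac{(2^{-i-1})^2}{4}=\frac{4^{-i}}{16}.
\end{equation*}
Hence at most one index $j\ge1$ has $q_j<4^{-j}/32$. For that index $Q_j\ge2^{-j-1}e^{-2^j}$, and for all the others $Q_j\ge2^{-3j-6}$. Since $P_j\le2^{-j}$,
\begin{equation*}
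D(P\|Q)\le\sum_{j\ge0}P_j\log\frac1{Q_j}
\le\log4+1+\sum_{j\ge1}2^{-j}(3j+6)\log2=1+14\log2<11 .
\end{equation*}

Now, given $n$, choose $j$ with $11n\le2^j<22n$. Alice sends $n$ copies of $\rho=\Pi_j$ or of $\sigma=\openone-\Pi_j$, and Bob accepts $H_0$ iff outcome $j$ occurs at least once. Then, for every $n$,
\begin{equation*}
\alpha_n\le(1-2^{-j-1})^n\le e^{-1/44},\qquad
\beta_n\le n\,2^{-j-1}e^{-2^j}\le e^{-11n}.
\end{equation*}
Thus Eq.~(\ref{SL}) fails for this detector at $\epsilon=e^{-1/44}$. The gain comes from letting the state pair depend on $n$, which the optimization over $n$-partite inputs allows.

\end{document}
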